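# Two Hager–Zhang projection schemes for monotone nonlinear systems without Lipschitz continuity: sharp conditions for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two Hager–Zhang projection schemes of Waziri, Ahmed, Halilu and Sabi'u are known to converge for Lipschitz continuous monotone equations with a convex constraint. We analyze the same schemes, unchanged, for a continuous monotone mapping on $\mathbf R^n$ that has a zero in the closed convex constraint set. The iterates are shown to converge to a solution, with no further smoothness, if some solution is interior to the set (in particular, if there is no constraint), if the set is strictly convex, or if the mapping is paramonotone. On arbitrary sets, a local modulus of continuity $o(r^{4/5})$ suffices. Two counterexamples, valid for all admissible parameters, make these results sharp. A given set guarantees convergence for all such mappings if and only if its boundary contains no segment. Local Hölder continuity with exponent $\nu\in(0,1]$ guarantees convergence on all sets if and only if $\nu>4/5$. Residual rates are also obtained for locally Hölder mappings when a solution is interior or $\nu>4/5$.

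**Mathematics Subject Classification.** 90C30, 65K05, 65H10, 47H05.

**Keywords.** Monotone equations, Hager–Zhang direction, projection method, Hölder continuity.

## 1. Introduction

Many models in equilibrium analysis and signal recovery lead to the problem

$$g(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subset\mathbf R^n$ is nonempty, closed and convex, and $g:\mathbf R^n\to\mathbf R^n$ is continuous and monotone, that is,

$$(g(x)-g(y))^T(x-y)\ge0\qquad\text{for all }x,y\in\mathbf R^n .$$

For large $n$, storing a Jacobian approximation is expensive. A common remedy is to use a conjugate gradient direction inside the hyperplane projection method of Solodov and Svaiter [9].

The direction of Hager and Zhang (HZ) [2, 3] suits this purpose because its descent property does not depend on the line search. Xiao and Zhu [12] applied it to (1.1). Waziri *et al.* [10] and Sabi'u *et al.* [7, 8] studied the choice of its parameter. Waziri, Ahmed, Halilu and Sabi'u [11] then introduced the schemes NIHZPM and NEHZPM. Their main result [11, Theorems 3.3 and 3.5] is that $\liminf_k\|g(x_k)\|=0$ when (1.1) is solvable and $g$ is monotone and globally Lipschitz continuous.

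Several projection methods with other directions need no Lipschitz condition, for example those of Ibrahim *et al.* [5] and Zhao *et al.* [14]. The usual way to obtain such a result is to bound the direction by design; see also the safeguarded framework of Gonçalves and Menezes [1]. The HZ direction of [11] has no such bound, and the Lipschitz constant is what controls it there. The recent paper of Hamiss, Alshahrani and Syed [4], which addresses the removal of Lipschitz continuity, still assumes it for its HZ-type method. To our knowledge, what the unmodified schemes require has not been determined.

We answer this question. For a solvable problem (1.1) with $g$ continuous and monotone, we prove the following for both schemes of [11].

1. Either the whole sequence of iterates converges to a solution, or every cluster point solves the associated variational inequality without being a zero of $g$. The second case cannot occur if a solution is interior to $\Omega$, if $\Omega$ is strictly convex, or if $g$ is paramonotone (Theorem 3.3 and Corollary 3.4).
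2. On any $\Omega$, the iterates converge to a solution if the modulus of continuity of $g$ on bounded sets is $o(r^{4/5})$ (Theorem 3.5). For locally Hölder $g$, Theorem 3.6 gives residual rates when a solution is interior or the exponent exceeds $4/5$.
3. Continuity alone is insufficient on every set whose boundary contains a segment (Theorem 4.1). Moreover, $o(r^{4/5})$ cannot be replaced by $O(r^{4/5})$, already in $\mathbf R^4$ (Theorem 4.4).

The positive results rest on an angle estimate that holds however long the HZ direction is. Section 2 recalls the methods and proves this estimate. Section 3 contains the convergence analysis, Section 4 the counterexamples, and Section 5 some closing remarks.

## 2. Preliminaries and the methods

We write $\|\cdot\|$ for the Euclidean norm, $r_+=\max\{r,0\}$, and

$$g_k=g(x_k),\qquad s_{k-1}=x_k-x_{k-1},\qquad \tilde y_{k-1}=g_k-g_{k-1}+cs_{k-1},$$

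where $c>0$. The projection $\Pi_\Omega$ is nonexpansive, and a point $p\in\Omega$ equals $\Pi_\Omega(x)$ if and only if

$$(p-x)^T(u-p)\ge0\qquad\text{for all }u\in\Omega. \tag{2.1}$$

**Assumption 2.1.** *The mapping $g$ is continuous and monotone on $\mathbf R^n$.*

**Assumption 2.2.** *There is $x^*\in\Omega$ with $g(x^*)=0$.*

The direction of [11] is $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-g_k+\beta_ks_{k-1},\qquad \beta_k=\frac{g_k^T\tilde y_{k-1}}{s_{k-1}^T\tilde y_{k-1}}-\theta_k\frac{\|\tilde y_{k-1}\|^2\,g_k^Ts_{k-1}}{(s_{k-1}^T\tilde y_{k-1})^2}. \tag{2.2}$$

Define the two cosines

$$C_k=\frac{s_{k-1}^T\tilde y_{k-1}}{\|s_{k-1}\|\|\tilde y_{k-1}\|},\qquad S_k=\frac{|g_k^Ts_{k-1}|}{\|g_k\|\|s_{k-1}\|}.$$

The parameter choices of NIHZPM and NEHZPM are, respectively,

$$\theta_k=\max\{2C_k^2,\vartheta\}\ \ (\vartheta>1),\qquad \theta_k=\max\{C_k,\sigma\}\ \ (\sigma>1/4). \tag{2.3}$$

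In both cases $\frac14<\theta_-\le\theta_k\le\theta_+$ for constants $\theta_\pm$. Except in Section 4.2, these bounds are all that we use about $\theta_k$.

**Algorithm 1** (the schemes of [11], with zero tolerance).

**Input:** $x_0\in\mathbf R^n$ with $g_0\ne0$; $c,\eta>0$; $\bar\sigma,\gamma\in(0,1)$; $\Lambda\in(0,2)$; one of the rules (2.3). Set $k=0$.

**Step 1:** If $g_k=0$, stop. Otherwise compute $d_k$.

**Step 2:** Let $t_k$ be the largest $t\in\{\bar\sigma\gamma^i:i=0,1,\dots\}$ such that
$$-g(x_k+td_k)^Td_k\ge\eta t\|d_k\|^2. \tag{2.4}$$

**Step 3:** Set $z_k=x_k+t_kd_k$, $n_k=g(z_k)/\|g(z_k)\|$, $\delta_k=n_k^T(x_k-z_k)$ and
$$x_{k+1}=\Pi_\Omega(x_k-\Lambda\delta_kn_k).$$

**Step 4:** Increase $k$ by one and return to Step 1.

Condition (2.4) forces $g(z_k)\neq0$, so the stopping test of [11] at $z_k$ is inactive. We say that the algorithm *converges* if it stops at a solution of (1.1) or if $\{x_k\}$ tends to one. We put $\rho_k=\|z_k-x_k\|$.

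The first inequality below is a form of the HZ descent property [2, 3]. The second is obtained by keeping a quadratic term that the usual proof discards.

**Lemma 2.3.** *Let $k\ge1$, $g_k\ne0$ and $s_{k-1}^T\tilde y_{k-1}>0$. Put $\Phi=1-1/(2\sqrt{\theta_-})$ and $\kappa=\Phi/(5\max\{2,\theta_+\})$. Then*

$$-g_k^Td_k\ge\Phi\|g_k\|^2,\qquad -g_k^Td_k\ge\kappa\,(C_k+S_k)\,\|g_k\|\|d_k\|. \tag{2.5}$$

*Proof.* Let $X=S_k/C_k$. By (2.2), the Cauchy–Schwarz inequality and $X\le(1+\theta_-X^2)/(2\sqrt{\theta_-})$,

$$\frac{-g_k^Td_k}{\|g_k\|^2}\ge1-X+\theta_kX^2\ge\Phi\Big(1+\frac{X^2}4\Big)\ge\frac\Phi5(1+X)^2 .$$

This contains the first inequality. Since $C_k\le1$, we also have

$$\frac{\|d_k\|}{\|g_k\|}\le1+\frac{1+\theta_kX}{C_k}\le\max\{2,\theta_+\}\frac{1+X}{C_k}.$$

Divide the two estimates and use $C_k(1+X)=C_k+S_k$. ∎

## 3. Convergence results of the methods

If the algorithm stops, it does so at a solution. We therefore consider runs with $g_k\ne0$ for all $k$. Fix any solution $x^*$ and let $D=\|x_0-x^*\|$. Inequality (3.1) below is the standard estimate for the projection method [9, 11].

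**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 is well defined, and*

$$0<\delta_k\le n_k^T(x_k-x^*),\qquad \|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\Lambda(2-\Lambda)\delta_k^2, \tag{3.1}$$

$$\delta_k\ge\frac{\eta\rho_k^2}{\|g(z_k)\|},\qquad \|s_k\|\ge\frac{\Lambda(2-\Lambda)}{2D}\,\delta_k^2, \tag{3.2}$$

$$\frac{\|s_k\|}{\Lambda\delta_k}\le-\frac{n_k^Ts_k}{\|s_k\|}\le1\qquad(k\ge1). \tag{3.3}$$

*Moreover, $\{x_k\}$ and $\{z_k\}$ are bounded, $\sum_k\delta_k^2<\infty$, $\rho_k\to0$ and $s_k\to0$.*

*Proof.* Suppose $d_k$ is defined and $g_k^Td_k<0$, as is true for $k=0$. By continuity, (2.4) holds for small $t$, so $t_k$ exists. Multiplying (2.4) by $t_k$ gives the first part of (3.2), and hence $\delta_k>0$.

Monotonicity gives $n_k^T(z_k-x^*)\ge0$, which is the remaining part of the first inequality in (3.1). The second inequality in (3.1) follows by expanding the right side of

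$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\Lambda\delta_kn_k\|^2 .$$

Since $\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\le2D\|s_k\|$, the second part of (3.2) holds. In particular $s_k^T\tilde y_k\ge c\|s_k\|^2>0$. Thus $d_{k+1}$ is defined, and it is a descent direction by Lemma 2.3. This completes the induction.

By (2.1),

$$(\Lambda\delta_kn_k+s_k)^T(u-x_{k+1})\ge0\qquad\text{for all }u\in\Omega. \tag{3.4}$$

For $k\ge1$ we may take $u=x_k$, which gives (3.3).

By (3.1), $\{x_k\}$ is bounded and $\sum\delta_k^2<\infty$. Monotonicity and (2.4) give

$$\eta\rho_k^2\le g(z_k)^T(x_k-z_k)\le g_k^T(x_k-z_k)\le\|g_k\|\rho_k .$$

Hence $\{z_k\}$ and $\{g(z_k)\}$ are bounded. Now $\rho_k\to0$ by (3.2), and $s_k\to0$ by (3.3). ∎

Fix a closed ball containing all the segments $[x_k,x_k+\gamma^{-1}t_kd_k]$. Let $\omega(r)$ be the supremum of $\|g(x)-g(y)\|$ over points of this ball with $\|x-y\|\le r$. Then $\omega(r)\to0$ as $r\to0$.

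**Lemma 3.2.** *Under Assumptions 2.1 and 2.2, there is a constant $A$ such that, for $k\ge1$,*

$$(C_k+S_k)\|g_k\|\le A\big(\omega(\rho_k/\gamma)+\rho_k\big), \tag{3.5}$$

$$\frac{\|s_k\|}{\Lambda\delta_k}\le S_{k+1}+\frac{2\,\omega(3\rho_k)}{\max\{\|g(z_k)\|,\|g_{k+1}\|\}}. \tag{3.6}$$

*Proof.* If $t_k=\bar\sigma$, then $\rho_k\ge\bar\sigma\Phi\|g_k\|$ by (2.5), and (3.5) follows because $C_k+S_k\le2$. Otherwise $t_k/\gamma$ violates (2.4). With $z'=x_k+\gamma^{-1}t_kd_k$, we get

$$\frac{-g_k^Td_k}{\|d_k\|}=\frac{(g(z')-g_k)^Td_k-g(z')^Td_k}{\|d_k\|}\le\omega(\rho_k/\gamma)+\frac{\eta\rho_k}\gamma .$$

Together with (2.5), this proves (3.5).

Next, $\|s_k\|\le\Lambda\delta_k\le2\rho_k$, so $\|z_k-x_{k+1}\|\le3\rho_k$. In (3.3), replace $n_k$ by $g_{k+1}/\|g_{k+1}\|$ and bound the error using

$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\max\{\|u\|,\|v\|\}}.$$

This gives (3.6). ∎

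**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold. Then either Algorithm 1 converges, or $\inf_k\|g_k\|>0$ and every cluster point $\bar x$ of $\{x_k\}$ lies in $\Omega$ and satisfies*

$$g(\bar x)\ne0,\qquad g(\bar x)^T(u-\bar x)\ge0\ \ \text{for all }u\in\Omega,\qquad g(\bar x)^T(x^*-\bar x)=0, \tag{3.7}$$

*for every solution $x^*$.*

*Proof.* If $\liminf\|g_k\|=0$, some cluster point is a solution. Applying (3.1) to this solution shows that the whole sequence converges to it.

Otherwise $\|g_k\|\ge\varepsilon>0$ for all $k$. Since $\rho_k\to0$, (3.5) gives $S_k\to0$. Then (3.6) gives $s_k/\delta_k\to0$.

Let $x_k\to\bar x$ along a subsequence. Along it, $z_k\to\bar x$, $x_{k+1}\to\bar x$ and $n_k\to g(\bar x)/\|g(\bar x)\|$. Divide (3.4) by $\Lambda\delta_k$ and pass to the limit to obtain the inequality in (3.7). The choice $u=x^*$ gives $g(\bar x)^T(x^*-\bar x)\ge0$, and monotonicity gives the reverse inequality. ∎

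Recall that a monotone mapping is *paramonotone* if $(g(x)-g(y))^T(x-y)=0$ implies $g(x)=g(y)$. Strictly monotone mappings and gradients of differentiable convex functions are examples [6]. We call $\Omega$ *strictly convex* if its boundary contains no nondegenerate segment.

**Corollary 3.4.** *Under Assumptions 2.1 and 2.2, Algorithm 1 converges in each of the following cases:*

*(a) some solution is an interior point of $\Omega$, as is the case when $\Omega=\mathbf R^n$;*

*(b) $\Omega$ is strictly convex;*

*(c) $g$ is paramonotone.*

*Proof.* Suppose (3.7) holds. Then $\bar x\ne x^*$, and the segment $[\bar x,x^*]$ lies in a supporting hyperplane of $\Omega$. This is impossible in cases (a) and (b). In case (c), the equality in (3.7) gives $g(\bar x)=g(x^*)=0$, a contradiction. ∎

We now allow an arbitrary constraint set.

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold, and suppose that the modulus of continuity of $g$ on every ball is $o(r^{4/5})$ as $r\to0$. Then Algorithm 1 converges.*

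*Proof.* If not, then $\inf\|g_k\|>0$ by Theorem 3.3. By monotonicity,

$$C_k\ge\frac{c\|s_{k-1}\|}{\|\tilde y_{k-1}\|}\ge\frac{c\|s_{k-1}\|}{\omega(\|s_{k-1}\|)+c\|s_{k-1}\|}. \tag{3.8}$$

Hence $C_k\ge c\|s_{k-1}\|^{1/5}$ for large $k$. On the other hand, (3.5) gives $C_k=o(\rho_k^{4/5})$. Therefore $\|s_{k-1}\|=o(\rho_k^4)$.

By (3.2) and the boundedness of $\{g(z_k)\}$, we have $\rho_k^4=O(\|s_k\|)$. Thus $\|s_k\|\ge\|s_{k-1}\|>0$ for all large $k$, which contradicts $s_k\to0$. ∎

**Theorem 3.6.** *Let Assumptions 2.1 and 2.2 hold, and let $g$ be $\nu$-Hölder continuous on bounded sets, $0<\nu\le1$. Put $\varepsilon_N=\min_{k\le N}\|g_k\|$.*

*(a) If some solution is interior to $\Omega$, then $\varepsilon_N=O\big(N^{-\nu/(4-2\nu)}\big)$.*

*(b) If $\nu>4/5$, then $\varepsilon_N=O\big(N^{-(5\nu-4)/(4-2\nu)}\big)$ for every $\Omega$.*

*The constants depend on the problem, the parameters and $x_0$.*

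*Proof.* We write $\lesssim$ for inequalities with constants independent of $k$ and $N$, and put $E=\varepsilon_N^{(4-2\nu)/\nu}$. Let $1\le k\le N$. By (3.5), $(C_k+S_k)\|g_k\|\lesssim\rho_k^\nu$. Hence

$$\|g(z_k)\|\le\|g_k\|+\omega(\rho_k)\lesssim\frac{\rho_k^\nu}{C_k+S_k}.$$

Now (3.2) yields

$$\delta_k^2\gtrsim(C_k+S_k)^2\rho_k^{4-2\nu}\gtrsim(C_k+S_k)^{4/\nu}E. \tag{3.9}$$

(a) Let $\Omega$ contain the ball of radius $\varrho>0$ about $x^*$, and put $b_k=\Lambda\delta_kn_k$. By (3.1), $b_k^T(x^*-x_k)\le0$ and $\|b_k\|\le2D$. Applying (3.4) on the ball gives

$$\varrho\|b_k+s_k\|\le(b_k+s_k)^T(x^*-x_{k+1})\le3D\|s_k\| .$$

Consequently $\|s_k\|/\|b_k\|\ge\tau:=\varrho/(\varrho+3D)$.

Let $1\le k<N$. One of the two terms on the right of (3.6) is at least $\tau/2$. If it is the first, then $\delta_{k+1}^2\gtrsim E$ by (3.9). If it is the second, then both $\|g(z_k)\|$ and $\varepsilon_N$ are $\lesssim\rho_k^\nu$, and (3.2) gives $\delta_k^2\gtrsim\rho_k^{4-2\nu}\gtrsim E$. So $\delta_k^2+\delta_{k+1}^2\gtrsim E$ in both cases. Summation gives $E=O(1/N)$.

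(b) By (3.8) and (3.2), $C_k\gtrsim\|s_{k-1}\|^{1-\nu}\gtrsim\delta_{k-1}^{2(1-\nu)}$. Hence (3.9) gives, for some $c_1>0$,

$$\delta_k^2\ge c_1E\,(\delta_{k-1}^2)^P,\qquad P=\frac{4(1-\nu)}\nu<1 .$$

By induction, $\delta_k^2\ge\min\{\delta_0^2,(c_1E)^{1/(1-P)}\}$ for $k\le N$. Since $\sum\delta_k^2<\infty$, it follows that $E^{1/(1-P)}=O(1/N)$. This is the stated rate. ∎

## 4. Counterexamples and sharpness of the results

In this section the parameters of Algorithm 1, including the rule (2.3), are arbitrary and fixed.

### 4.1. The first counterexample: sets with a boundary segment

**Theorem 4.1.** *Let $\Omega\subset\mathbf R^n$ be nonempty, closed and convex. Algorithm 1 converges for every starting point and every $g$ satisfying Assumptions 2.1 and 2.2 if and only if $\Omega$ is strictly convex.*

*Proof.* Sufficiency is Corollary 3.4(b). For necessity, first take the half-plane $\{(p,v):v\ge0\}$. Let $p_0>0$ be small, let $D=p_0^{-2}$, and define

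$$g(p,v)=\Big(-\frac vD,\ 1+\frac pD\Big)+(v+p_+^2)_+^{1/4}\,(2p_+,\,1).$$

The first term is affine with skew-symmetric linear part. The second is the gradient of the convex $C^1$ function $\frac45(v+p_+^2)_+^{5/4}$. So $g$ is continuous and monotone, and $g(-D,0)=0$.

Start at $x_0=(p_0,0)$. We claim that $x_k=(p_k,0)$ with $p_k/2\le p_{k+1}<p_k$ for all $k$. The estimates below are uniform in $k$ as $p_0\to0$.

Suppose the iterates up to $x_k$ have this form, and write $p=p_k$. Then

$$g_k=\big(2p^{3/2},\ 1+p/D+\sqrt p\big).$$

The second component of $d_k$ equals that of $-g_k$, so $z_k$ has $v<0$. Hence the first component of $g(z_k)$ is positive. Write $\Lambda\delta_kn_k=(b',b'')$. It suffices to show that $0<b'=o(p)$ and $b''>0$, because then $x_{k+1}=(p-b',0)$.

For $k=0$, we have $z_0=(p-2t_0p^{3/2},v)$ with $-2<v<0$. Therefore $g(z_0)=(O(p^{3/2}),1+o(1))$ and $\delta_0\le\rho_0=O(1)$, which is enough.

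For $k\ge1$, we have $\tilde y_{k-1}=(p-p_{k-1})(A_1,A_2)$, where

$$A_1=c+o(1),\qquad A_2=\frac1D+\frac1{\sqrt p+\sqrt{p_{k-1}}}\asymp p^{-1/2}.$$

By (2.2), the first component of $d_k$ is

$$-2p^{3/2}+\frac{g_k^T(A_1,A_2)}{A_1}-2\theta_kp^{3/2}\,\frac{A_1^2+A_2^2}{A_1^2},$$

which is positive and of exact order $p^{-1/2}$. It follows that $-g_k^Td_k=O(1)$. By (2.4) and monotonicity,

$$\eta t_k\|d_k\|^2\le-g(z_k)^Td_k\le-g_k^Td_k=O(1).$$

Thus $t_k=O(p)$ and $z_k=O(\sqrt p)$. Hence $g(z_k)=(o(1),1+o(1))$ and $\delta_k=O(p)$. This proves the claim. In particular, $\|g_k\|\ge1$ for all $k$.

Now let the boundary of $\Omega$ contain a segment with midpoint $\bar x$ and unit direction $f_1$. Choose a unit vector $f_2$ with $f_2^T(u-\bar x)\ge0$ on $\Omega$; necessarily $f_2\perp f_1$. Let $U=(f_1,f_2)$, and take $\epsilon>0$ so small that $\bar x+\epsilon pf_1\in\Omega$ for $|p|\le D$. The mapping

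$$x\mapsto\epsilon\,U g\big(U^T(x-\bar x)/\epsilon\big)$$

is continuous and monotone, and it has a zero in $\Omega$.

The quantities $\theta_k,\beta_k,t_k$ are invariant under this transformation. So the iterates on the half-space $\{u:f_2^T(u-\bar x)\ge0\}$ are the points $\bar x+\epsilon p_kf_1$. These points lie in $\Omega$, which is contained in the half-space, so they are also the projections onto $\Omega$. The residuals never fall below $\epsilon$. ∎

In particular, continuity alone is insufficient on $\mathbf R^n_+$ for $n\ge2$.

### 4.2. The second counterexample: the exponent 4/5

To make the proof of Theorem 3.5 tight, we need a large change of $g$ orthogonal to each step. We first construct such a mapping in the plane. For a unit vector $e$ and $0<\tau<1$, let $\mathcal K(\tau)=\{x:e^Tx\ge\tau\|x\|\}$.

**Lemma 4.2.** *Let $n\ge2$, $0<\tau_2<\tau_1<1$, $\frac45\le\alpha\le1$ and $0<b<1$. Let $G:\mathcal K(\tau_2)\to\mathbf R^n$ be monotone, $\frac45$-Hölder on compact subsets of $\mathcal K(\tau_2)\setminus\{0\}$, and such that $G(bx)=b^\alpha G(x)$. Put*

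$$F(x)=(\tau_1\|x\|-e^Tx)_+^{1+\alpha}.$$

*Then there are $M>0$ and a monotone mapping $\tilde G$ on $\mathbf R^n$, $\frac45$-Hölder on bounded sets, with $\tilde G=G$ on $\mathcal K(\tau_1)$ and $\tilde G=M\nabla F$ outside $\mathcal K(\tau_2)$.*

*Proof.* Take $\tau_2<\tau'<\tau''<\tau_1$. Let $\chi(x)\in[0,1]$ be a smooth function of $e^Tx/\|x\|$ that equals $0$ below $\tau'$ and $1$ above $\tau''$. Set $\tilde G=\chi G+M\nabla F$, with $\tilde G(0)=0$. The function $F$ is convex and $C^1$, and it vanishes on $\mathcal K(\tau_1)$.

The mapping $\tilde G$ is $\frac45$-Hölder on compact sets avoiding $0$, and $\tilde G(bx)=b^\alpha\tilde G(x)$. Hence $\|\tilde G(x)\|=O(\|x\|^\alpha)$. Let $\|x'\|\le\|x\|$. If $\|x-x'\|\ge\|x\|/2$, use this growth bound. Otherwise, rescale both points into a fixed annulus. In both cases

$$\|\tilde G(x)-\tilde G(x')\|=O\big(\|x\|^{\alpha-4/5}\|x-x'\|^{4/5}\big).$$

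It remains to prove monotonicity. Let $T=\{x\ne0:\tau'\le e^Tx/\|x\|\le\tau''\}$. Outside $T\cup\{0\}$, $\chi$ is locally constant, so $\tilde G$ is locally monotone. On $T$, the function $\psi=\tau_1\|x\|-e^Tx$ is positive, and

$$\frac{\nabla^2F}{1+\alpha}=\alpha\psi^{\alpha-1}\nabla\psi\nabla\psi^T+\frac{\tau_1\psi^\alpha}{\|x\|}\Big(I-\frac{xx^T}{\|x\|^2}\Big).$$

This matrix is positive definite because $x^T\nabla\psi=\psi>0$. By homogeneity and compactness, $\nabla^2F\succeq c_1\|x\|^{\alpha-1}I$ on $T$ for some $c_1>0$.

For $y,y'$ near $x\in T$, the monotonicity of $G$ gives

$$\begin{aligned}\big(\chi(y)G(y)-\chi(y')G(y')\big)^T(y-y')&\ge(\chi(y)-\chi(y'))\,G(y')^T(y-y')\\&\ge-c_2\|x\|^{\alpha-1}\|y-y'\|^2,\end{aligned}$$

with $c_2$ independent of $x$. So for large $M$, $\tilde G$ is locally monotone on $\mathbf R^n\setminus\{0\}$. It is then monotone on every segment avoiding $0$, and by continuity on every segment. ∎

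For $k\in\mathbf Z$, let $e_k=(1,0)$ if $k$ is even and $e_k=(0,1)$ if $k$ is odd. Given $q\in(0,1)$, put $w_k=q^ke_k$ and $\Delta_k=w_k-w_{k-1}$.

**Lemma 4.3.** *Let $q\in(0,1)$ and $\tau>0$. There are a monotone mapping $H$ on $\mathbf R^2$, $\frac45$-Hölder on bounded sets with $H(0)=0$, and constants $Y,p'>0$ and $|p''|\le\tau p'$, such that for all $k\in\mathbf Z$ and $r>0$,*

$$(H(w_k)-H(w_{k-1}))^T\Delta_k=0,\qquad\|H(w_k)-H(w_{k-1})\|=Yq^{4k/5}, \tag{4.1}$$

$$H(rq^{-k}\Delta_k)=-r^{4/5}(p'e_{k-1}+p''e_k). \tag{4.2}$$

*Proof.* Let $R$ exchange the two coordinates and let $J$ be the rotation by $\pi/2$, so that $RJR=-J$. Put $\Gamma=q^{-1/5}$, $f=(q,1)$ and $f'=Rf$. Note that $f\perp\Delta_1$.

Choose $b\in(q^2,1)$ with $\Gamma(b-q^2)^2=q^2(1-b)^2$, and let $m=(b,-q)$. The vector $\Gamma(f'^Tm)f'-(f^Tm)f$ is nonzero, and the choice of $b$ makes it orthogonal to $m$. It therefore equals $(1+\Gamma)\lambda Jm$ for some $\lambda\ne0$. Define

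$$A_0=ff^T+\lambda J,\qquad A_k=\Gamma^kR^kA_0R^k .$$

Each $A_k$ has positive semidefinite symmetric part, and $A_1m=A_0m$.

Define linear forms by $l_1(y)=y_1/b+y_2/q$ and $l_{k+1}(qRy)=l_k(y)$. Then $l_2(y)=y_1/q^2+y_2/(qb)$, so $l_2>l_1>0$ on $\mathbf R^2_+\setminus\{0\}$. Take $e=(1,1)/\sqrt2$ and $\tau_1=1/\sqrt2$, so that $\mathcal K(\tau_1)=\mathbf R^2_+$. For $\tau_2<\tau_1$ close to $\tau_1$, the same inequalities hold on $\mathcal K(\tau_2)\setminus\{0\}$. This set is invariant under $qR$, so $l_{k+1}>l_k>0$ on it for all $k$.

The convex cells

$$P_k=\{y\in\mathcal K(\tau_2):l_k(y)\le1\le l_{k+1}(y)\}$$

cover $\mathcal K(\tau_2)\setminus\{0\}$, and only consecutive cells meet. The cell $P_k$ contains $w_k$ and $w_{k+1}$. The common edge of $P_k$ and $P_{k+1}$ has direction $R^km$, on which $A_k$ and $A_{k+1}$ agree. Hence there is a continuous mapping $H_0$ on $\mathcal K(\tau_2)\setminus\{0\}$ that is affine on each $P_k$ with derivative $A_k$.

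The mappings $H_0(qRy)$ and $q^{4/5}RH_0(y)$ have the same derivative on each cell. Since $I-q^{4/5}R$ is invertible, we can add a constant to $H_0$ so that they coincide. With $H_0(0)=0$, the mapping $H_0$ is continuous and monotone on $\mathcal K(\tau_2)$, and $H_0(q^2y)=q^{8/5}H_0(y)$. Also

$$H_0(w_k)-H_0(w_{k-1})=A_{k-1}\Delta_k=\lambda q^{4(k-1)/5}R^{k-1}J\Delta_1 .$$

This vector is orthogonal to $\Delta_k=q^{k-1}R^{k-1}\Delta_1$, so $H_0$ satisfies (4.1).

Apply Lemma 4.2 with $\alpha=4/5$ to obtain $\tilde H_0$, and set

$$H(y)=\epsilon\tilde H_0(y)-\big((-y_1)_+^{4/5},\,(-y_2)_+^{4/5}\big),\qquad\epsilon>0 .$$

The added term is monotone and vanishes on $\mathbf R^2_+$, so (4.1) persists. Since $e^T\Delta_k<0$, on the ray through $\Delta_k$ we have $\tilde H_0=M\nabla F$, which is homogeneous of degree $4/5$ and commutes with $R$. This gives (4.2). Finally, $p'\to q^{-4/5}$ and $p''\to0$ as $\epsilon\to0$. ∎

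**Theorem 4.4.** *There are a compact convex set $\Omega\subset\mathbf R^4$, a monotone mapping $g$ on $\mathbf R^4$ that is $\frac45$-Hölder on bounded sets and has a zero in $\Omega$, and a starting point in $\Omega$, for which the iterates of Algorithm 1 tend to a point $\bar x$ with $\|g(\bar x)\|=1$.*

*Proof.* Under either rule (2.3), $\theta_k$ equals a constant $\theta>0$ whenever $C_k\le1/4$.

**Step 1: the constants.** Let $\xi\le1/2$ be a positive integer power of $\gamma$. Put

$$q=\xi^{20},\qquad h_k=\xi^k,\qquad\bar s^2=(q^{-1}-1)^2+1+q^{-2}.$$

Take $H$ from Lemma 4.3 with $\tau=\xi^4/2$, and let $P=\xi^{-4}p''/p'$, so that $|P|\le1/2$. For $i\in\mathbf Z$, define

$$\ell_i=\xi^{24i}-P_i\xi^{20i},\qquad P_i=\xi^{-4}\ \ (i\text{ odd}),\qquad P_i=P\ \ (i\text{ even}).$$

Then $\ell_{-1}=0$ and $\ell_1\le-\xi^{16}/2$. Also $\ell_i\ge-\xi^{36}$ for $i\ge2$, and $\ell_i\ge\xi^{24i}/2$ for $i\le0$, $i\ne-1$. Hence there is $c_0>0$ with

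$$\ell_i-\ell_1\ge c_0(1+\xi^{24i})\qquad(i\ne1). \tag{4.3}$$

For $\alpha,V>0$, put $V'=V(\xi^{-24}-1)$ and $B=\theta\alpha^2Y^2V'/(c^2\bar s^4)$. We choose $\alpha$ and $V$ so that

$$BV\ell_0=1,\qquad\alpha(\bar\sigma B)^{4/5}p'=V\xi^{-4}. \tag{4.4}$$

This is possible because the first equation fixes the product $\alpha V$, and the second then fixes $V^{14/5}$.

Let $E=BV'=(\xi^{-24}-1)/\ell_0$. Since $\frac12\le\ell_0\le\frac32$, we have $E>9$. Put

$$K'=\frac{10\eta\bar\sigma B^2\bar s^2}{E-9},\qquad K=K'\,\frac{\xi^{-24}-1}{\xi^{-25}-1},$$

$$v_k=Vh_k^{24}(1+Kh_k),\qquad\hat p_k=-V(\xi^{-4}e_{k-1}+Pe_k).$$

With $h=h_k$, direct substitution gives

$$v_{k-1}-v_k=V'h^{24}(1+K'h),\qquad Bh^4\hat p_k^T\Delta_k=(E+1)h^{24}, \tag{4.5}$$

$$Vh_{k+i}^{24}+h^4\hat p_k^Tw_{k+i}=Vh^{24}\ell_i. \tag{4.6}$$

Finally, let $k_0$ be a large integer and $D=h_{k_0}^{-21}$. The iterates will be numbered from $k_0$. From now on $h=h_k$, and all constants in $O(\cdot)$ and $\asymp$ are independent of $k\ge k_0$ and of $k_0$.

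**Step 2: the set and a preliminary mapping.** We lift $H$ by one dimension, in analogy with the perspective of a convex function. For $X=(A,w)\in\mathbf R\times\mathbf R^2$ with $\|w\|\le2A$, put

$$G(X)=\frac\alpha D\big(-w^TH(Dw/A),\ A\,H(Dw/A)\big),\qquad G(0)=0 .$$

Then $G$ is homogeneous of degree one and $G(X)^TX=0$. It is monotone, because

$$(G(X)-G(X'))^T(X-X')=\frac{\alpha AA'}{D^2}\big(H(y)-H(y')\big)^T(y-y'),$$

where $y=Dw/A$ and $y'=Dw'/A'$. Lemma 4.2, with degree one, gives a mapping $(\tilde G_A,\tilde G_w)$ on $\mathbf R^3$ that equals $G$ where $\|w\|\le A$.

For $x=(a,v,w)\in\mathbf R\times\mathbf R\times\mathbf R^2$, define

$$g^0(x)=\big(\tilde G_A(a+D,w)-v/D,\ \ 1+a/D,\ \ \tilde G_w(a+D,w)\big).$$

This mapping is monotone and $\frac45$-Hölder on bounded sets. It vanishes at $x^*=(-D,0,0)$.

For $\|x\|\le2$, write $\lambda=1+a/D$ and $u=(v,w)/\lambda$, and let $\hat H(v,w)=(1,\alpha H(w))$. Then, for $\|x\|,\|x'\|\le2$,

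$$g^0(x)=\lambda\big(-u^T\hat H(u)/D,\ \hat H(u)\big), \tag{4.7}$$

$$g^0(x)^T(x-x^*)=0,\qquad g^0(x)^T(x'-x)=\lambda\lambda'\,\hat H(u)^T(u'-u). \tag{4.8}$$

For $k\ge k_0$, set

$$\lambda_k=1+h_k^{20}/D,\qquad x_k=(h_k^{20},\ \lambda_kv_k,\ \lambda_kw_k).$$

Let $\Omega$ be the closed convex hull of $x^*$ and these points. With $e_v=(0,1,0)$, we have $g^0(x_k)=e_v+O(h^{16})$.

We show by induction that the $x_k$ are the iterates for a mapping $g$ defined in Step 3. In Steps 3 and 4 we prove that the line search at $x_k$ produces

$$n_k=\big(O(h^9),\ 1+O(h),\ h^4\hat p_k+O(h^5)\big),\qquad\delta_k\ge c_1h^{10}, \tag{4.9}$$

for a constant $c_1>0$. In Step 5 we deduce that the next iterate is $x_{k+1}$. By monotonicity, if a step $t$ violates (2.4), then so does every larger step. It therefore suffices to test two consecutive trial steps.

**Step 3: the first line search.** Let $k=k_0$. Fix a trial step $t_*<\bar\sigma$ with $\eta t_*\le1/4$. Fix also a nondecreasing Lipschitz function $\varphi$ that equals $0$ on $(-\infty,t_*/4]$, equals $1$ near $t_*/2$, and equals $4$ near $t_*/(2\gamma)$. Both are independent of $k_0$. Put

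$$z=x_k-t_*g^0(x_k),\qquad z'=x_k-\gamma^{-1}t_*g^0(x_k).$$

At both points, (4.7) gives $g^0=(O(1/D),1+O(h^4),O(h^4))$.

Let $m$ have first component zero, and let its other components be those of $\frac12(0,1,h^4\hat p_k)-g^0(z)$. Then $m=-\frac12e_v+O(h^4)$. Define

$$g(x)=g^0(x)+\varphi(m^Tx)\,m .$$

This mapping is monotone and $\frac45$-Hölder on bounded sets. It equals $g^0$ at $x^*$ and on the ball $\|x\|\le t_*/4$, which contains all the $x_j$. Moreover,

$$g(z)=\tfrac12\big(O(1/D),\,1,\,h^4\hat p_k\big),\qquad g(z')=-e_v+O(h^4).$$

Since $d_k=-g_k=-e_v+O(h^{16})$, the step $t_*$ satisfies (2.4) and the step $t_*/\gamma$ does not. Thus $z_k=z$ and $\delta_k=t_*+O(h^4)$, and (4.9) holds.

**Step 4: the later line searches.** Let $k>k_0$, and write $s=s_{k-1}$ and $\tilde y=\tilde y_{k-1}$. By (4.1) and (4.8), $(g_k-g_{k-1})^Ts=0$. Hence $s^T\tilde y=c\|s\|^2$ exactly. From (4.1), (4.5), (4.7) and (4.8),

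$$\|s\|^2=\bar s^2h^{40}(1+O(h^4)),\qquad\|\tilde y\|^2=\alpha^2Y^2h^{32}(1+O(h^4)),$$

$$g_k^T\tilde y=O(h^{20}),\qquad g_k^Ts=-V'h^{24}(1+K'h+O(h^4)).$$

Therefore $C_k=O(h^4)$ and $\theta_k=\theta$. By (2.2),

$$\beta_k=Bh^{-24}(1+K'h+O(h^4)),\qquad\|d_k\|^2=B^2\bar s^2h^{-8}(1+O(h)).$$

Consider the two consecutive trial steps $t=\varsigma\bar\sigma h^9$, where $\varsigma\in\{1,1/\gamma\}$. The point $z=x_k+td_k$ has components

$$a=O(h^5),\qquad v=O(h^9),\qquad w=t\beta_k\Delta_k+O(h^{20}).$$

In particular, $g(z)=g^0(z)$. By (4.2), (4.4), (4.7) and the Hölder continuity of $H$,

$$g(z)=\big(O(h^9),\ 1+O(h^5),\ \varsigma^{4/5}(1+K'h)^{4/5}h^4\hat p_k+O(h^8)\big).$$

Using (4.5), we obtain

$$\begin{aligned}-g(z)^Td_k&=g(z)^Tg_k-\beta_k\,g(z)^Ts\\&=1+E(1+K'h)^2-(E+1)\,\varsigma^{4/5}(1+K'h)^{9/5}+O(h^4).\end{aligned}$$

For $\varsigma=1/\gamma$, this equals $(E+1)(1-\gamma^{-4/5})+O(h)<0$, so the step is rejected. For $\varsigma=1$, it equals

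$$\tfrac15(E-9)K'h+O(h^2)=2\eta\bar\sigma B^2\bar s^2h+O(h^2).$$

Since $\eta t\|d_k\|^2=\eta\bar\sigma B^2\bar s^2h+O(h^2)$, this step is accepted. Hence $t_k=\bar\sigma h^9$ and $\delta_k\asymp h^{10}$, and (4.9) holds.

**Step 5: the projection.** Put $s_k=x_{k+1}-x_k=O(h^{20})$. By (2.1), we must verify (3.4). It is enough to do so for $u=x^*$ and for $u=x_j$, $j\ge k_0$.

Let $j=k+i\ge k_0$. Since $\xi^{20i}\le1+\xi^{24i}$, formulas (4.6) and (4.9) give

$$n_k^Tx_j=Vh^{24}\big(\ell_i+O(h_{k_0})(1+\xi^{24i})\big),\qquad\|x_j\|=O\big(h^{20}(1+\xi^{24i})\big).$$

For $i\ne1$ and large $k_0$, (4.3) and (4.9) then yield, with a constant $c_2>0$,

$$(\Lambda\delta_kn_k+s_k)^T(x_j-x_{k+1})\ge\big(c_2h^{34}-O(h^{40})\big)(1+\xi^{24i})>0 .$$

For $i=1$ the left side is zero.

For $u=x^*$, we have

$$s_k^T(x^*-x_{k+1})=D(1-q)h^{20}+O(h^{40}).$$

If $k>k_0$, then (4.8) gives $n_k^T(x^*-x_k)=-\delta_k$. So $\Lambda\delta_kn_k^T(x^*-x_{k+1})=O(h^{20})$, and (3.4) holds because $D$ is large. If $k=k_0$, the first component of $n_k$ is $O(1/D)$. The same term is then $O(1)$, whereas $Dh^{20}=1/h_{k_0}$ is large. Thus (3.4) holds in this case too.

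For large $k_0$, the iterates are therefore exactly the points $x_k$. They tend to $\bar x=0$, and $g(0)=e_v$. ∎

A mapping that is $\frac45$-Hölder on bounded sets is also $\nu$-Hölder there for every $\nu\le4/5$. Theorems 3.5 and 4.4 therefore combine as follows.

**Corollary 4.5.** *Let $0<\nu\le1$. Algorithm 1 converges for every $n$, every starting point and every solvable problem (1.1) with $g$ monotone and $\nu$-Hölder on bounded sets if and only if $\nu>4/5$.*

## 5. Conclusion

For solvable problems with a continuous monotone mapping, the two HZ schemes of [11] need no Lipschitz condition when a solution is interior, when the constraint set is strictly convex, or when the mapping is paramonotone. They can fail only by approaching a flat part of the boundary that contains a solution, at points that solve the variational inequality but not the equation. Every set with a boundary segment admits such a failure, and $4/5$ is the exact Hölder threshold above which none occurs on any set.

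We do not claim that the rates in Theorem 3.6 are optimal. The set in Theorem 4.4 is generated by infinitely many points, and the exact Hölder threshold for polyhedral sets such as $\mathbf R^n_+$ remains open.
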